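# Periodic Gossip Attains the Cut Bound in Every Bounded-Degree Network, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic gossip algorithm activates each link of a network once per period, in a fixed order, and the two end nodes replace their values by fixed convex combinations. We ask how fast the best order and the best link weights can be. On every connected network with $n$ nodes and vertex expansion $\psi$, we prove that some choice halves the error within $\operatorname{polylog}(n)/\psi$ periods. Every choice needs at least $1/(4h)$ periods, where $h$ is the edge expansion. For bounded degree, the optimum is therefore $1/h$ up to polylogarithmic factors. We also treat independent link failures of known probability $p\le 1/2$. On a lattice of side $m$ and fixed dimension, the optimal mean-square averaging time is $m+pm^2$ periods, up to polylogarithmic factors. These are existence results, and time is counted in periods rather than parallel rounds.

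## I. Introduction

Gossip algorithms compute the average of the values held by a network through exchanges between neighboring nodes [2]. In the periodic version, a node stores one number and repeats a fixed list of pairwise updates. The designer controls only the order of the links and their weights. The role of the order was studied in [3], [4]. Mangoubi, Mou, Liu and Morse [5] showed that the usual weight $1/2$ need not be best.

Kouachi, Dhuli and Singh [1] computed the spectrum for the one-dimensional lattice with a common weight $w$, and the spectrum of the expected gossip matrix under link failures. Substituting $w=1/(1+\sin(\pi/n))$ in their formula gives a convergence rate of order $1/n$, against $1/n^2$ for $w=1/2$. This is Young's over-relaxation effect [6]. It raises the question of how much the order and weights can gain on a network with no special structure.

General acceleration methods change the model. Polynomial iterations use extra memory and non-convex combinations [7], and path averaging uses multi-hop packets [8]. Lifted Markov chains use extra states. They reach ballistic speed in one dimension [9] and on tori [10], and Chen, Lovász and Pak [11] showed that they nearly reach the inverse conductance $1/\Phi$ on every graph. Jung, Shah and Shin [12] used expanders to reduce the size of such a lift to about $|E|/\Phi$.

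In this paper, we show that periodic gossip nearly reaches the inverse conductance with one number per node and one exchange per link per period. To our knowledge, no such bound was known in this model for general networks. The construction uses path-of-sets systems [13], the cut-matching game [14] and confluent flows [15]. Playing that game in disjoint clusters to embed an expander is an idea from routing and graph minor theory; see [16], [17]. Gossip imposes three further requirements:

- Two routes can share a link only in opposite directions.
- Every node must be served.
- No oscillation may persist from one period to the next.

### A. Main Contributions

(1) For every connected network, we construct an order and link-dependent weights that halve the error in $\operatorname{polylog}(n)/\psi$ periods. For bounded degree, this is optimal up to the polylogarithmic factor (Theorem 3).

(2) If activations fail independently with a known probability $p\le1/2$, we obtain a mean-square averaging time of $\operatorname{polylog}(n)(1/\psi+p/\psi^2)$ periods (Theorem 4).

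(3) We show that weights bounded away from one require order $1/\lambda$ periods, where $\lambda$ is the algebraic connectivity. With link failures, all weights require order $p/\lambda$ periods (Theorem 5).

(4) For lattices of fixed dimension, the bounds match up to polylogarithmic factors for all $p\le1/2$ (Corollary 1).

### B. Organization

Section II reviews the model. Section III defines an algorithm on a subnetwork called a backbone, and Section IV constructs a backbone in every connected network. Section V bounds the convergence rate. Section VI treats link failures, and Section VII applies the results to lattices.

## II. Brief Review of Weighted Periodic Gossip

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes and maximum degree $\Delta$. Activating an edge $e=uv$ with weight $w_e\in[0,1]$ performs
$$
(x_u,x_v)\mapsto\big((1-w_e)x_u+w_ex_v,\;w_ex_u+(1-w_e)x_v\big).
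$$
This preserves the sum of the values and decreases $\|x\|^2$ by
$$
2w_e(1-w_e)|x_u-x_v|^2. \tag{1}
$$

A *schedule* is an ordering of $E$ together with the weights. A *period* activates each edge once, in that order, and multiplies $x$ by the gossip matrix $W$. In the failure model, each activation is skipped independently with probability $p$. The expected gossip matrix $\overline W$ is then the gossip matrix with weights $\bar w_e=(1-p)w_e$.

The *averaging time* $\tau_p$ is the least number $t$ of periods such that
$$
\mathbb E\|x(t)\|^2\le\tfrac14\|x(0)\|^2\qquad\text{for all }x(0)\perp\mathbf 1 .
$$
Let $\tau_p^*$ be its minimum over all schedules. For $p=0$, every eigenvalue of $W$ on $\mathbf 1^\perp$ has modulus at most $2^{-1/\tau_0}$. The convergence rate $R=1-|\lambda_2(W)|$ is therefore at least $1/(2\tau_0)$.

The edge expansion and the vertex expansion are
$$
h=\min_{0<|S|\le n/2}\frac{|E(S,V\setminus S)|}{|S|},\qquad
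\psi=\min_{0<|S|\le n/2}\frac{|\{v\notin S: v\text{ has a neighbor in }S\}|}{|S|}.
$$
They satisfy $\psi\le h\le\Delta\psi$ and $\psi\le2$. The second smallest Laplacian eigenvalue $\lambda$ satisfies Cheeger's inequality $\lambda\ge h^2/(2\Delta)$, which also holds for multigraphs.

Logarithms have base two. We write $a\lesssim b$ if $a\le C(\log n)^Cb$ for an absolute constant $C$. Disjoint paths always means vertex-disjoint paths.

## III. Periodic Gossip Algorithm for a Backbone Network

### A. Backbones

A *backbone of size $L$* consists of the following data.

**(B1)** A spanning forest of $G$ with rooted trees $F_i$, $i\in I$, each having at most $L$ vertices. Each $F_i$ contains a path $H_i$ ending at its root, called its *spine*.

**(B2)** A family of disjoint directed paths of $G$, called *relays*. Each starts on one spine and ends on another, and none traverses a forest edge from child to parent. Let $\Gamma$ be the multigraph on $I$ with an edge $ij$ for each relay from $H_i$ to $H_j$. It has maximum degree $\lesssim1$ and edge expansion at least $1/8$.

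**(B3)** An integer $\ell\le L$ such that every relay has at most $\ell$ vertices, and a set $I_0\subseteq I$ with $|I_0|\gtrsim|I|$. For $i\in I_0$, the spine $H_i$ contains a *quiet segment*: a subpath $v_0,\dots,v_{\ell-1}$, directed toward the root, that meets no relay.

A relay may pass through many trees and may traverse forest edges from parent to child. Any spanning tree gives a backbone of size $n$, with no relays and $\ell=1$.

### B. Gossip Sequence

Let $s_u$ be the size of the subtree rooted at $u$. Following the heavy-path decomposition [18], give each non-leaf vertex $v$ one *heavy child*. This is its child on the spine if there is one, and otherwise a child with the largest subtree. The edge $f_v$ to this child is *heavy*. The other children and their parent edges are *light*. A path to a root contains at most $1+\log n$ light edges.

The heavy edges partition $V$ into paths, possibly single vertices, which we call *lanes*. Each lane begins at a leaf. The lane containing the root of $F_i$ contains $H_i$.

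Heavy edges and relay edges are called *swap edges*. The remaining forest edges are called *weak edges*. The period has two phases.

1. Visit the vertices, children before parents. At a non-leaf $v$, activate $f_v$ and then the weak edges to its children.
2. Visit the relays one by one. Activate the non-heavy edges of each relay in their order along it.

All other edges of $G$ are placed last and given weight zero. We ignore them in the analysis.

### C. Gossip Weights

Each light child $u$, with parent $v$, has a *port* $e(u)$. This is $uv$ if $uv$ is weak, and $f_v$ if $uv$ is a relay edge. In the second case a relay leaves $v$ toward $u$, so no relay uses $f_v$. Ports are therefore distinct and lie on no relay.

Mark both ends of every relay. In each quiet segment, mark $v_0$ and all $v_{2^j}$ with $2^j<\ell$. Call an edge *marked* if it is heavy and has a marked end.

Fix $p\in[0,1/2]$. For each backbone edge, let $\epsilon_e$ be the largest applicable value in the following table.

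| Edge | Value |
|---|---|
| any backbone edge | $1/(2L)$ |
| the port $e(u)$ | $s_u/(2L)$ |
| a marked edge | $1/2$ |
| a swap edge | $p$ |

Set $w_e=1-\epsilon_e$ on swap edges and $w_e=\epsilon_e$ on weak edges.

Put $\Lambda=1+pL$. For a lane $P$, let $E_P$ be the set of backbone edges incident with $P$. Every lane $P$ and relay $Q$ satisfy
$$
\sum_{e\in E_P}\epsilon_e\lesssim\Lambda,\qquad \sum_{e\in Q}\epsilon_e\lesssim\Lambda. \tag{2}
$$
Indeed, $E_P$ contains at most $3L$ swap edges and $\lesssim1$ marked edges, and its port values sum to at most one. A relay contains fewer than $L$ edges, no port, and at most two marked edges.

## IV. Construction of Backbones Using Path-of-Sets Systems

### A. Known Results

A *path-of-sets system* of width $k$ and length $m$ is a sequence of disjoint connected vertex sets $S_1,\dots,S_m$, called clusters, with the following structure.

- Each $S_j$ contains disjoint $k$-sets $A_j,B_j$ that are *linked*: any $A'\subseteq A_j$ and $B'\subseteq B_j$ of equal size are joined by $|A'|$ disjoint paths in $G[S_j]$.
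- For $j<m$, there are $k$ *joining paths* from $B_j$ to $A_{j+1}$. All joining paths are mutually disjoint, and their interiors avoid the clusters.

We use three published theorems.

**Path-of-sets theorem** [13]. There is an absolute constant $c$ such that, for integers $k,m>2$, every graph of treewidth $\kappa\ge2$ with $\kappa/\log^c\kappa>ckm^c$ contains a path-of-sets system of width $k$ and length $m$.

**Cut-matching theorem** [14]. Start with an even number $k$ of isolated vertices. In each round, one player chooses a bisection and an opponent adds a perfect matching across it. The first player can force edge expansion at least $1/2$ within $O(\log^2k)$ rounds.

**Confluent flow theorem** [15]. Suppose that nonnegative vertex demands in a digraph can be routed to $k$ sinks with total flow at most $K$ at each vertex. Then they can be routed with total flow at most $(1+\ln k)K$ at each vertex, in such a way that each vertex sends all its outgoing flow along one arc.

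Fix an integer $\gamma=O(\log^2n)$ that bounds the number of cut-matching rounds for all $k\le n$. Put $r=\gamma\lceil3\log n\rceil$.

### B. Locating the Clusters

A *separation* $(X,Y)$ has $X\cup Y=V$ and no edge between $X\setminus Y$ and $Y\setminus X$. Its *order* is $|X\cap Y|$. The first lemma finds clusters that are not hidden behind a small separator. Its proof uses uncrossing, as in the theory of tangles [19].

**Lemma 1.** *Either $n\lesssim1/\psi$, or $G$ contains a path-of-sets system of length $2r+6$ and even width $k\ge4$, with $k\gtrsim\psi n$, that has the following property. If $A$ is any of the sets $A_j,B_j$, then every separation $(X,Y)$ with $A\subseteq X$ satisfies*
$$
|Y|\le\frac{6n}{k}\,|X\cap Y|. \tag{3}
$$

*Proof.* Let $\theta=\lfloor\psi n/12\rfloor$. We may assume $\theta\ge1$, so that $n\ge6$. By vertex expansion, a separation of order $d$ satisfies
$$
|X\setminus Y|\le n/2\quad\Longrightarrow\quad|X|\le3d/\psi. \tag{4}
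$$
Thus a separation of order at most $\theta$ has a *small side*, with at most $n/4$ vertices. Choose such a separation $(X_0,Y_0)$ with the largest possible small side $X_0$, and put $T=X_0\cap Y_0$.

No separation of order below $\theta$ has a side $X\supseteq X_0$ with $|X|\le n/2$. Otherwise, by (4), adding one vertex to $X$ would give a larger small side. In particular, $|T|=\theta$.

Let $(X,Y)$ have order $d\le\theta$ and small side $X$. The separation $(X\cup X_0,Y\cap Y_0)$ has order at most $d+|T\setminus X|$, and its first side has at most $n/2$ vertices. Hence
$$
|T\cap X|\le d. \tag{5}
$$
It follows that $T$ is *well-linked*: every separation has order at least $\min(|T\cap X|,|T\cap Y|)$.

Let $G'$ be a minimal induced subgraph containing $T$ in which $T$ is well-linked. A graph of treewidth $\kappa$ has a separation of order at most $\kappa+1$ with at least a third of $T$ on each side. So $G'$ has treewidth at least $\theta/3-1$. If $\theta\lesssim1$, the first alternative holds. Otherwise the path-of-sets theorem gives a system in $G'$ of the required length and even width $k$, with $4\le k\le\theta$ and $k\gtrsim\theta$.

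By symmetry, take $A=A_j$. A separation of $G'$ of order $d<k/2$ has a side containing at most $d$ vertices of $A$. This is because one side contains at least half of $B_j$, and $A$ is linked to $B_j$.

We claim that every separation $(X,Y)$ of $G'$ with $T\subseteq Y$ and $|A\cap X|>k/2$ has order at least $k/3$. Take a counterexample, of order $d<k/3$, with $|X\setminus Y|$ minimal. Then $|A\cap Y|\le d$, and there is a vertex $u\in X\setminus Y$. Since $T$ is not well-linked in $G'-u$, there is a separation $(U_1,U_2)$ of $G'$ with
$$
u\in U_1\cap U_2,\qquad |U_1\cap U_2|\le\min(|T\cap U_1|,|T\cap U_2|).
$$
The orders of $(X\cup U_1,Y\cap U_2)$ and $(X\cap U_1,Y\cup U_2)$ sum to $d+|U_1\cap U_2|$. The first is at least $|U_1\cap U_2|$ by well-linkedness, so the second is at most $d$. Since $Y\cup U_2$ strictly contains $Y$, minimality gives $|A\cap X\cap U_1|\le k/2$. Therefore $|A\cap X\cap U_1|\le d$. The same holds for $U_2$, so $k\le3d$. This contradiction proves the claim.

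Finally, let $(X,Y)$ be a separation of $G$ of order $d$ with $A\subseteq X$. If $d\ge k/6$, then (3) is trivial. Suppose $d<k/6$. If $X$ were the small side, then $(X,Y\cup T)$ would have order at most $2d$ by (5), and its restriction to $G'$ would contradict the claim. So $Y$ is small, and (4) gives $|Y|\le3d/\psi\le nd/k$. ∎

### C. Routing Against Existing Paths

For a family $\mathcal P$ of disjoint directed paths, let $\vec G(\mathcal P)$ contain both orientations of every edge, except for the arcs used by $\mathcal P$.

**Lemma 2.** *Consider the system of Lemma 1.*

*(a) Let $\mathcal P$ consist of $k$ disjoint paths from $A_j$ to $B_j$ in $G[S_j]$. If $A'\subseteq A_j$ and $B'\subseteq B_j$ have size $m$, then $\vec G(\mathcal P)$ contains at least $m/4$ disjoint paths from $B'$ to $A'$ inside $S_j$.*

*(b) Let $\mathcal P$ be any family of disjoint directed paths in $G$. Let $Z$ contain their first vertices and some $A_j$. Then every $v\in V$ can be given a path to $Z$ in $\vec G(\mathcal P)$ so that each vertex lies on at most $K=\lceil12n/k\rceil$ of these paths.*

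*Proof.* Suppose that the vertices under consideration are partitioned into $U,N,U'$, and that $\vec G(\mathcal P)$ has no arc from $U$ to $U'$. Call the edges between $U$ and $U'$ *cross edges*. Every cross edge is traversed by $\mathcal P$ from $U$ to $U'$, and a path of $\mathcal P$ can return to $U$ only through $N$. A path with $c$ vertices in $N$ therefore has at most $c+1$ cross edges. It has at most $c$ if it does not start in $U$.

(a) Work inside $S_j$. Let $N$ meet all directed paths from $B'$ to $A'$, and let $U$ be the set reachable from $B'\setminus N$ without meeting $N$. Let $g$ be the number of paths of $\mathcal P$ that avoid $N$ and contain a cross edge. There are at most $g+2|N|$ cross edges in total.

At least $m-|N|$ paths of $\mathcal P$ avoid $N$ and end in $B'$, and these lie entirely in $U$. At least $m-|N|$ avoid $N$ and start in $A'$, and these lie entirely in $U'$. Hence both $A_j\cap U$ and $B_j\cap U'$ have at least $g+m-|N|$ vertices. Linkedness gives that many disjoint paths between them, each using a vertex of $N$ or a cross edge. Thus $g+m-|N|\le g+3|N|$, so $|N|\ge m/4$. Menger's theorem finishes the proof.

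(b) For $N\subseteq V$, let $U$ be the set of vertices outside $N$ that cannot reach $Z$ without meeting $N$. By integral max-flow min-cut with vertex capacities $K$, it suffices to show $|U|+|N|\le K|N|$.

No path of $\mathcal P$ starts in $U$, so there are at most $|N|$ cross edges. Let $N'$ be the set of their ends in $U'$. The separation $(V\setminus U,\;U\cup N\cup N')$ has order at most $2|N|$, and (3) gives the required bound. ∎

We also need a standard form of expander pruning; compare [20].

**Lemma 3.** *Let $\Gamma$ be a multigraph on $k$ vertices, with degrees at most $\gamma$ and edge expansion at least $\alpha\in(0,1]$. If $|J|\le\alpha k/(20\gamma)$, then there is $J'\supseteq J$ with $|J'|\le3\gamma|J|/\alpha$ such that $\Gamma-J'$ has edge expansion at least $\alpha/2$.*

*Proof.* Let $U$ be a largest set of at most $k/2$ vertices of $\Gamma-J$ whose boundary in $\Gamma-J$ has at most $\alpha|U|/2$ edges. Expansion in $\Gamma$ gives $|U|\le2\gamma|J|/\alpha\le k/10$. Put $J'=J\cup U$.

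Suppose that a set $S$ violates the claimed expansion. Maximality of $U$ forces $|U\cup S|>k/2$, so $|S|>2k/5$. On the other hand,
$$
\alpha|S|\le\alpha|S|/2+\gamma|J|+\alpha|U|/2,
$$
which gives $|S|\le k/5$, a contradiction. ∎

### D. General Networks

**Theorem 1.** *Every connected network has a backbone of size $L\lesssim1/\psi$.*

*Proof.* If $n\lesssim1/\psi$, use a spanning tree. Otherwise take the system of Lemma 1.

*Step 1: Reserving long paths.* Put $k_1=\lceil k/(40\gamma r)\rceil\le k/2$. Let $\ell$ be the largest integer such that some cluster contains $k_1$ disjoint paths between $A_j$ and $B_j$, each with at least $\ell$ vertices. Reverse the system if necessary and renumber it, so that this cluster is $S_0$ and is followed by $S_1,\dots,S_{r+2}$.

*Step 2: Spines and relays.* Linkedness and the joining paths give disjoint directed paths $H_1,\dots,H_k$ from $A_2$ to $A_{r+2}$. Play the cut-matching game on their indices. Give each round its own $\lceil3\log n\rceil$ clusters among $S_2,\dots,S_{r+1}$.

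In such a cluster $S_j$, let $B'\subseteq B_j$ correspond to the unmatched indices on one side of the bisection. Let $A'\subseteq A_j$ correspond to those on the other side. Lemma 2(a) matches at least a quarter of them by disjoint directed paths that use no arc of any $H_i$. These paths are the relays. The clusters of one round suffice to complete a perfect matching. We obtain a multigraph $\Gamma_0$ with degrees at most $\gamma$ and edge expansion at least $1/2$.

By the choice of $\ell$, each cluster contains fewer than $k_1$ relays with more than $\ell$ vertices. There are thus at most $k/(40\gamma)$ such relays. Apply Lemma 3 to a set containing one end index of each. This leaves a set $I_1$ with $|I_1|\ge0.85k$ such that $\Gamma_0[I_1]$ has edge expansion at least $1/4$ and all its relays have at most $\ell$ vertices.

Extend $k_1$ of the spines indexed by $I_1$ backward through $S_1$ and along the long paths in $S_0$. This is possible because $A_1$ and $B_1$ are linked. Each extended spine contains a quiet segment.

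*Step 3: Assigning vertices to spines.* Let $\mathcal Q$ be the family of all relays from Step 2. Let $Z$ consist of their first vertices together with $A_{r+2}$. Every vertex of $Z$ lies on a spine, and each spine contains at most $\gamma+1$ of them. Take the paths to $Z$ supplied by Lemma 2(b).

Put $M=\lceil100\gamma n/k_1\rceil$. Process the vertices one at a time, calling a spine *open* while fewer than $M$ vertices have been assigned to it. A vertex follows its path until it first meets an open spine, or to the end if it meets none. It is assigned to the spine on which it stops.

Each spine receives at most $M'=M+(\gamma+1)K$ vertices. At most $n/M\le k_1/(100\gamma)$ spines cease to be open. A truncated path can meet a spine that stays open only at the path's last vertex.

Apply Lemma 3 to $\Gamma_0[I_1]$ and the indices in $I_1$ whose spines are no longer open. This removes at most $0.12k_1$ indices. The remaining set $I$ has at least $k/2$ elements, and $\Gamma_0[I]$ has edge expansion at least $1/8$. At least $k_1/2$ extended spines remain, and their indices form $I_0$.

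*Step 4: Forming the forest.* For $i\notin I$, continue the paths assigned to $H_i$ along $H_i$ to $A_{r+2}$. Link these end vertices to a subset of $B_{r+2}$. Then link that subset back to the ends of distinct spines indexed by $I$, which is possible because $k-|I|\le|I|$. Stop each route when it first meets a spine indexed by $I$, and erase loops.

All routes lie in $\vec G(\mathcal Q)$. Each vertex carries at most $K+3M'$ routes, and each spine indexed by $I$ receives at most $3M'$. Contract these spines to sinks and apply the confluent flow theorem, with one unit of demand for each original vertex.

Undoing the contractions gives a spanning forest with one tree for each $i\in I$, rooted at the last vertex of $H_i$. Every child-to-parent arc lies in $\vec G(\mathcal Q)$. Each tree has at most
$$
L=\lceil(1+\ln k)(K+3M')\rceil\lesssim n/k\lesssim1/\psi
$$
vertices. Some tree contains a quiet segment, so $\ell\le L$. Keeping the relays with both end indices in $I$ gives (B1)–(B3). ∎

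## V. Bounds for Convergence Rate

The gossip matrix need not be normal, so we estimate its resolvent on the unit circle. We allow $p>0$ here for use in Section VI.

### A. Resolvent Estimate

**Theorem 2.** *For the schedule of Section III, every complex vector $x\perp\mathbf 1$ and every $z$ with $|z|=1$ satisfy*
$$
\|x\|\lesssim L\Lambda\,\|(\overline W-z)x\|.
$$

*Proof.* Write $\overline Wx=zx+y$. Run one period from $x$ with the weights $\bar w_e$. Let $\delta_e$ be the absolute difference across $e$ just before its activation, and put
$$
\mathcal D=\sum_e\epsilon_e\delta_e^2,\qquad \mathcal E=L\Lambda\mathcal D+L^2\|y\|^2.
$$
Since $2\bar w_e(1-\bar w_e)\ge\epsilon_e/2$, identity (1) gives
$$
\mathcal D\le2\big(\|x\|^2-\|\overline Wx\|^2\big)\le4\|x\|\,\|y\|. \tag{6}
$$
It therefore suffices to prove $\|x\|^2\lesssim\mathcal E$.

Think of each value as written on a token. A swap edge exchanges its two tokens, and a weak edge leaves them in place. In both cases, the value on each token changes by at most $2\epsilon_e\delta_e$.

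The *carrier* of a lane $P$ is the token that starts at its leaf. It travels along the whole lane in Phase 1. Let $c_P$ be its initial value and put $\eta_P=2\sum_{e\in E_P}\epsilon_e\delta_e$. Throughout Phase 1, its value stays within $\eta_P$ of $c_P$. Each edge belongs to at most two sets $E_P$, so (2) and Cauchy–Schwarz give
$$
L\sum_P\eta_P^2\lesssim\mathcal E. \tag{7}
$$
Write $c_i,\eta_i$ for these quantities on the root lane of $F_i$.

The first edge activated at a non-leaf $v\in P$ is $f_v$, and the carrier is then at its other end. Hence
$$
|x_v-c_P|\le\delta_{f_v}+\eta_P. \tag{8}
$$
This also holds at leaves, with $\delta_{f_v}=0$.

A marked edge of $F_i$ has $\delta_e\le\eta_i$. The values at both its ends, immediately before and after activation, are thus within $2\eta_i$ of $c_i$. In particular, $|x_v-c_i|\le2\eta_i$ at every marked vertex of $F_i$.

*Step 1: Values within a tree.* Let $u\in P'$ be a light child of $v\in P$. If $uv$ is weak, the two carriers are at its ends when it is activated. If $uv$ is a relay edge, it is the first Phase 2 edge at $u$ and the last edge at $v$. The carrier of $P'$ then finishes the period at $v$, so $|zx_v+y_v-c_{P'}|\le\eta_{P'}$. Using (8) in the second case, we obtain in both cases
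$$
|c_{P'}-z^\sigma c_P|\le\eta_{P'}+\eta_P+\delta_{e(u)}+|y_v|\quad\text{for some }\sigma\in\{0,1\}. \tag{9}
$$

For each vertex, combine (8) with the $O(\log n)$ inequalities (9) on its path to the root. Square the result using Cauchy–Schwarz, and sum over all vertices. A lane occurs for at most $L$ vertices, and a light child $u$ occurs for $s_u$ vertices. Moreover,
$$
\sum_v\delta_{f_v}^2\le2L\mathcal D,\qquad
\sum_us_u\delta_{e(u)}^2\le2L\mathcal D,\qquad
\sum_us_u|y_{\mathrm{parent}(u)}|^2\le L\|y\|^2.
$$
Together with (7), this gives integers $0\le m_v\le1+\log n$ such that
$$
\sum_i\sum_{v\in F_i}|x_v-z^{m_v}c_i|^2\lesssim\mathcal E.
$$

At any vertex, there are at most four swap edges, and the weak weights sum to at most one. Hence $\|\overline Wx-x\|^2\le10\sum_e\delta_e^2\le20L\mathcal D$, and so $|z-1|^2\|x\|^2\lesssim\mathcal E$. Since
$$
|x_v-c_i|\le|x_v-z^{m_v}c_i|+m_v|z-1|\,|x_v|,
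$$
we conclude that
$$
\sum_i\sum_{v\in F_i}|x_v-c_i|^2\lesssim\mathcal E. \tag{10}
$$

*Step 2: Values along a relay.* Let $Q$ run from $b\in H_i$ to $a\in H_j$. Suppose that it enters an interior vertex $v$ by $f$ and leaves by $g$. By (B2), a heavy $f$ is the parent edge of $v$, and a heavy $g$ is $f_v$.

If $g$ is not heavy, it is the next edge activated at $v$ after $f$. The token arriving by $f$ therefore leaves by $g$. If $g$ is heavy, then $f$ is the last edge of the period at $v$ and $g$ is the first. The value arriving by $f$ is then $zx_v+y_v$, and the value leaving by $g$ is $x_v$.

At $b$, the value leaving along $Q$ is within $2\eta_i$ of $c_i$. If the first edge is heavy, this holds because it is marked. Otherwise the value is the one held by $b$ at the end of Phase 1. That value was left by the marked parent edge of $b$, or belongs to the carrier if $b$ is the root.

At $a$, if the last edge is heavy, it is marked, and the arriving value is within $2\eta_j$ of $c_j$. Otherwise the arriving value is $zx_a+y_a$, where $|x_a-c_j|\le2\eta_j$.

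Chaining these relations gives an integer $0\le m_Q<\ell$ with
$$
|c_i-z^{m_Q}c_j|\le2\eta_i+2\eta_j+2\sum_{e\in Q}\epsilon_e\delta_e+\sum_{v\in Q}|y_v|.
$$
The relays are disjoint, each has at most $L$ vertices, and $\Gamma$ has degrees $\lesssim1$. By (2) and (7),
$$
L\sum_{Q:\,i\to j}|c_i-z^{m_Q}c_j|^2\lesssim\mathcal E. \tag{11}
$$

*Step 3: Excluding oscillations.* Inequality (11) still permits different trees to oscillate with different phases. The quiet segments rule this out.

Let $i\in I_0$, with quiet segment $v_0,\dots,v_{\ell-1}$. The edge $e=v_tv_{t+1}$ is the last edge at $v_t$ and the first at $v_{t+1}$. Therefore
$$
|x_{v_{t+1}}-zx_{v_t}|\le2\epsilon_e\delta_e+|y_{v_t}|.
$$
If $d<\ell$ is a power of two, both $v_0$ and $v_d$ are marked. Summing between them yields
$$
|z^d-1|\,|c_i|\le5\eta_i+\sum_{v\in H_i}|y_v|.
$$
Put $\beta=\max_{0\le m<\ell}|z^m-1|\le2$. Every such $m$ is a sum of $O(\log n)$ powers of two below $\ell$. Hence
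$$
L\beta^2\sum_{i\in I_0}|c_i|^2\lesssim\mathcal E. \tag{12}
$$

By (B2) and Cheeger's inequality, any numbers $(b_i)_{i\in I}$ with mean $\bar b$ satisfy
$$
\sum_i|b_i-\bar b|^2\lesssim\sum_{Q:\,i\to j}|b_i-b_j|^2. \tag{13}
$$
Apply this first to $b_i=|c_i|$, whose mean we call $\rho$. By (11), $L\sum_i(|c_i|-\rho)^2\lesssim\mathcal E$. Then (12) gives $L\beta^2|I_0|\rho^2\lesssim\mathcal E$. Since $|I|\lesssim|I_0|$, it follows that
$$
L\beta^2\sum_{i\in I}|c_i|^2\lesssim\mathcal E.
$$

Now $|c_i-c_j|\le|c_i-z^{m_Q}c_j|+\beta|c_j|$, so (11) remains true without the factors $z^{m_Q}$. Applying (13) to the $c_i$, with mean $\bar c$, gives $L\sum_i|c_i-\bar c|^2\lesssim\mathcal E$. Finally, $x\perp\mathbf 1$ and $|F_i|\le L$, so (10) yields
$$
\|x\|^2\le\|x-\bar c\mathbf 1\|^2\lesssim\mathcal E.\qquad∎
$$

### B. Averaging Time

The next lemma is a discrete version of the Gearhart–Prüss estimate of Wei [21], which is applied to Markov processes in [10].

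**Lemma 4.** *Let $U$ be a contraction on a finite-dimensional complex Hilbert space, and let $M\ge1$. Suppose $\|x\|\le M\|(U-z)x\|$ for all $x$ and all $|z|=1$. Then $\|U^t\|\le1/2$ for $t=\lceil9M\rceil$.*

*Proof.* Put $u_s=\sin(\pi s/t)\,U^sx$ for $0\le s\le t$, and $u_s=0$ otherwise. Apply the hypothesis to $\sum_su_sz^{-s}$, square, and integrate over the unit circle. Parseval's identity gives
$$
\frac t2\|U^tx\|^2\le\sum_s\|u_s\|^2\le M^2\sum_s\|Uu_s-u_{s+1}\|^2\le\frac{\pi^2M^2}{t}\|x\|^2.
$$
Hence $\|U^t\|\le\sqrt2\,\pi M/t<1/2$. ∎

Theorems 1 and 2 and Lemma 4 give a schedule with
$$
\big\|\overline W^{\,t}|_{\mathbf 1^\perp}\big\|\le\tfrac12\quad\text{for some }t\lesssim\frac1\psi+\frac p{\psi^2}. \tag{14}
$$
We can now state the main result.

**Theorem 3.** *There is an absolute constant $C$ such that every connected network satisfies*
$$
\frac1{4h}\;\le\;\tau_0^*\;\le\;\frac{C(\log n)^C}{\psi}\;\le\;\frac{C\Delta(\log n)^C}{h}.
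$$
*In particular, some schedule has convergence rate $R\ge\psi/\big(2C(\log n)^C\big)$.*

*Proof.* The upper bound is (14) with $p=0$. The lower bound is the usual cut argument. Let $S$ attain $h$, and start from its indicator vector. After subtracting the mean, this vector has squared norm $\sigma=|S|(1-|S|/n)\ge|S|/2$. By Cauchy–Schwarz, halving the error requires the total value on $S$ to fall by at least $\sigma/2\ge|S|/4$. All values stay in $[0,1]$, so at most $h|S|$ leaves $S$ in one period. ∎

**Remark 1.** Without a degree restriction, $\psi$ cannot be replaced by $h$ in the upper bound. A star has $h=1$. Let $S$ be the first half of its leaves in the gossip order. The amount that $S$ loses in one period equals the gain of the center during those activations, which is at most one. The same argument therefore gives $\tau_0^*=\Omega(n)$.

## VI. Effect of Link Failures on Convergence Rate

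Convergence of the expected state does not imply convergence of the actual state. If every weight equals one, for example, the algorithm only permutes the values. The condition $\epsilon_e\ge p$ on swap edges prevents this.

**Theorem 4.** *For every connected network and every $p\in[0,1/2]$, there is a schedule, with weights depending on $p$, such that*
$$
\tau_p\lesssim\frac1\psi+\frac p{\psi^2}.
$$
*All its weights can be taken in $(0,1)$.*

*Proof.* Use the schedule in (14). Let $x$ be the random state before an activation of $e=uv$, and put $\bar x=\mathbb Ex$. By (1) and Jensen's inequality, the activation decreases $\mathbb E\|x\|^2$ by at least
$$
2(1-p)w_e(1-w_e)\,|\bar x_u-\bar x_v|^2.
$$
It decreases $\|\bar x\|^2$ by exactly
$$
2(1-p)w_e(1-w_e+pw_e)\,|\bar x_u-\bar x_v|^2.
$$
Every weight satisfies $1-w_e\ge p$, so the first quantity is at least half the second. For $x(0)\perp\mathbf 1$, summing over the $t$ periods in (14) gives
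$$
\|x(0)\|^2-\mathbb E\|x(t)\|^2\ge\tfrac12\big(\|x(0)\|^2-\|\overline W^{\,t}x(0)\|^2\big)\ge\tfrac38\|x(0)\|^2.
$$
Since $(5/8)^3<1/4$, we have $\tau_p\le3t$. This inequality is strict, so by continuity the zero weights may be replaced by sufficiently small positive ones. ∎

**Theorem 5.** *If a schedule satisfies $(1-p)w_e\le\omega$ for all $e$, where $0<\omega<1$, then*
$$
\tau_p\ge\frac{1-\omega}{2\omega\lambda}.
$$
*Moreover, for every $p<1$,*
$$
\tau_p^*\ge\max\Big\{\frac1{4h},\;\frac p{2\lambda}\Big\}.
$$

*Proof.* Start from a real unit Laplacian eigenvector $f$ with eigenvalue $\lambda$, and suppose $t=\tau_p$ is finite. The expected state satisfies $\|\bar x(t)\|\le1/2$. Let $\delta$ denote its absolute difference across the edge about to be activated. Summing over all activations in $t$ periods,
$$
\begin{aligned}
\frac12\le\langle f,f-\bar x(t)\rangle
&\le\sum\bar w_{uv}|f_u-f_v|\,\delta\\
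&\le\Big(\sum\frac{\bar w_{uv}|f_u-f_v|^2}{2(1-\bar w_{uv})}\Big)^{1/2}\Big(\sum2\bar w_{uv}(1-\bar w_{uv})\delta^2\Big)^{1/2}.
\end{aligned}
$$
The first sum in parentheses is at most $t\lambda\omega/(2(1-\omega))$. The second is at most one, by (1). This proves the first claim.

For $p>0$, taking $\omega=1-p$ gives the bound $p/(2\lambda)$. The bound $1/(4h)$ follows by applying the cut argument of Theorem 3 to the expected state. ∎

## VII. Results for Lattice Networks

Theorems 4 and 5 match on bounded-degree networks for which Cheeger's inequality is tight.

**Corollary 1.** *On any family of connected networks with bounded degree and $\lambda=O(h^2)$, the optimal averaging time is $1/h+p/h^2$ up to polylogarithmic factors, uniformly in $p\in[0,1/2]$.*

A lattice of side $m$ and fixed dimension has $h=\Theta(1/m)$ and $\lambda=4\sin^2(\pi/2m)$. Table I lists the consequences, with $\widetilde\Theta$ hiding polylogarithmic factors.

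**Table I. Averaging time on a lattice of side $m$ and fixed dimension**

| Weights | Failure probability | Periods |
|---|---|---|
| all at most $1/2$ | $0$ | at least $m^2/(2\pi^2)$ |
| all at most $0.9$ | $0$ | at least $m^2/(18\pi^2)$ |
| optimal | $0\le p\le1/m$ | $\widetilde\Theta(m)$ |
| optimal | $1/m\le p\le1/2$ | $\widetilde\Theta(pm^2)$ |

The weight $0.9$, recommended in [1] for large one-dimensional lattices, thus still requires a quadratic number of periods. A better order of growth requires weights tending to one and a failure probability tending to zero.

## VIII. Conclusions

On every connected network of bounded degree, the fastest periodic gossip algorithm needs $1/h$ periods, up to polylogarithmic factors. Pairwise convex updates with fixed weights suffice, with no extra memory and no repeated links within a period. The bound survives independent failures of known probability $p\le\min(h,1/2)$. On lattices, the results give the dependence on $p$ throughout $[0,1/2]$.

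Three questions remain open. The construction uses the whole topology, and we give no efficient distributed method for finding the schedule. The schedule activates long paths sequentially, and we do not show that a period fits into few multi-gossip rounds. For unbounded degree, the bounds $1/h$ and $1/\psi$ can be far apart, and the optimal time is not determined.

## References

[1] S. Kouachi, S. Dhuli and Y. N. Singh, "Convergence rate analysis for periodic gossip algorithms in wireless sensor networks," arXiv:1805.02430, 2018.

[2] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] B. D. O. Anderson, C. Yu and A. S. Morse, "Convergence of periodic gossiping algorithms," in *Perspectives in Mathematical System Theory, Control, and Signal Processing*, Springer, 2010.

[4] C. Yu, B. D. O. Anderson, S. Mou, J. Liu, F. He and A. S. Morse, "Distributed averaging using periodic gossiping," *IEEE Trans. Autom. Control*, vol. 62, 2017.

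[5] O. Mangoubi, S. Mou, J. Liu and A. S. Morse, "Towards optimal convex combination rules for gossiping," *Proc. American Control Conf.*, 2013.

[6] D. Young, "Iterative methods for solving partial difference equations of elliptic type," *Trans. Amer. Math. Soc.*, vol. 76, 1954.

[7] R. Berthier, F. Bach and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," arXiv:1805.08531, 2018.

[8] F. Bénézit, A. G. Dimakis, P. Thiran and M. Vetterli, "Order-optimal consensus through randomized path averaging," arXiv:0802.2587, 2008.

[9] P. Diaconis, S. Holmes and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, 2000.

[10] A. Eberle and F. Lörler, "Relaxation times of non-reversible Markov processes," arXiv:2607.10801, 2026.

[11] F. Chen, L. Lovász and I. Pak, "Lifting Markov chains to speed up mixing," *Proc. STOC*, 1999.

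[12] K. Jung, D. Shah and J. Shin, "Distributed averaging via lifted Markov chains," arXiv:0908.4073, 2009.

[13] C. Chekuri and J. Chuzhoy, "Polynomial bounds for the grid-minor theorem," *J. ACM*, vol. 63, 2016.

[14] R. Khandekar, S. Rao and U. Vazirani, "Graph partitioning using single commodity flows," *J. ACM*, vol. 56, 2009.

[15] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *J. ACM*, vol. 54, 2007.

[16] J. Chuzhoy and S. Li, "A polylogarithmic approximation algorithm for edge-disjoint paths with congestion 2," *J. ACM*, vol. 63, 2016.

[17] C. Chekuri and J. Chuzhoy, "Degree-3 treewidth sparsifiers," *Proc. SODA*, 2015.

[18] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, 1983.

[19] N. Robertson and P. D. Seymour, "Graph minors. X. Obstructions to tree-decomposition," *J. Combin. Theory Ser. B*, vol. 52, 1991.

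[20] T. Saranurak and D. Wang, "Expander decomposition and pruning: faster, stronger, and simpler," *Proc. SODA*, 2019.

[21] D. Wei, "Diffusion and mixing in fluid flow via the resolvent estimate," *Sci. China Math.*, vol. 64, 2021.
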